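# Reverse selective obnoxious center location on trees for all facility sites and all budgets

Claude

*Autonomous unpublished manuscript*

**Abstract** In the reverse selective obnoxious center location problem, the edges of a tree with $n$ edges are lengthened at linear cost, within given bounds and a given budget. The goal is to put a facility at a prescribed vertex as far as possible from the nearest of a set of unweighted customers. Etemad and Alizadeh solve the problem for one site and one budget in $O(n^2)$ time, and series–parallel flow techniques need $O(n\log n)$ time per site. We show that after $O(n\log n\,(\log\log n)^2)$ preprocessing, the optimal value of the continuous model for any vertex and any budget is found in $O(\log n\,(\log\log n)^2)$ time, and an optimal modification in $O(n)$ time. The time for evaluating all sites thus drops from $O(n^2\log n)$ to $O(n\log n\,(\log\log n)^2)$, and we prove an $\Omega(n\log n)$ lower bound for this task in algebraic computation trees. With integer modifications and real lengths, an optimal solution takes $O(n)$ time per site and budget after the same preprocessing. The algorithms are deterministic and use unit-cost real arithmetic, with the floor function in the integer model.

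**Keywords** Obnoxious center location · Reverse optimization · Top trees · Fractional cascading · Time complexity

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 68P05

## 1 Introduction

An undesirable facility, such as a landfill or a chemical plant, should be far from the people it affects. The obnoxious center problem therefore looks for a site whose distance to the nearest customer is largest. When the site is fixed, a planner may change the network instead. In an *inverse* problem the site is to be made optimal at least cost. In a *reverse* problem it is to be made as good as a budget allows.

Reverse center problems were studied by Berman et al. (1994) and Zhang et al. (2000). Alizadeh and Etemad (2016) solved the reverse obnoxious center problem in linear time when all vertices are customers. Etemad and Alizadeh (2018) introduced the *selective* model, in which the customers form an arbitrary vertex set. For a tree with $n$ edges and arbitrary costs, their main theorems give $O(n^2)$ time for continuous and for integer modifications. Zhang et al. (2021) obtained the same bound for the continuous model in the language of shortest path interdiction.

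A better bound follows from the flow literature. Lengthening a shortest path under a budget is dual to a parametric minimum cost flow problem (Fulkerson and Harding 1977). For a fixed site on a tree, merging the customers into one sink gives a two-terminal series–parallel network. The search-tree method of Booth and Tarjan (1993) then solves the continuous model in $O(n\log n)$ time. We regard this as the state of the art for real data. The almost-linear algorithms for general flows (van den Brand et al. 2023) assume integer data.

All these methods start afresh when the site changes, because moving the site reverses the flow along a path of the tree. Comparing all sites, or choosing the site together with the modification, thus takes $O(n^2\log n)$ time, and we know of no better published bound. This paper removes almost a factor of $n$. For trees with unweighted customers, linear costs and sites at vertices, we prove the following.

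- After $O(n\log n\,(\log\log n)^2)$ preprocessing, the continuous optimal value for **any site and any budget** is found in $O(\log n\,(\log\log n)^2)$ time (Theorem 1).
- Evaluating all sites takes $\Omega(n\log n)$ time in algebraic computation trees, even with a common budget (Theorem 2). Our bound for all sites is therefore optimal up to the factor $(\log\log n)^2$.
- For arbitrary real lengths, a cheapest continuous optimum can be converted into an integer optimum in $O(n)$ time (Theorem 3). This also makes the bound for a single integer instance nearly linear.

For a single site in the continuous model, the Booth–Tarjan method remains faster by the factor $(\log\log n)^2$.

We use several known ideas. Describing an optimal solution by thresholds on the edges is familiar from dynamic programming on trees; see, e.g., Kolmogorov et al. (2016). We also use top trees (Alstrup et al. 2005), fractional cascading (Chazelle and Guibas 1986), and a simultaneous search of sorted lists in the spirit of Frederickson and Johnson (1982). The main obstacle is that the cost function of a site is a sum of nested compositions, so a direct search would evaluate the whole composition at every step. We overcome this by showing that exact values at all corners of the inner maps can be maintained in constant time each. Together with a sparse sample of further values, they allow a search that never evaluates the composition.

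Section 2 states the problem and introduces the thresholds. Section 3 treats the continuous model, including the lower bound. Section 4 treats the integer model, and Section 5 concludes.

## 2 Problem statement and preliminaries

Let $T=(V,E)$ be a tree with $n$ edges and let $S_c\subseteq V$ be a nonempty set of customers. Each edge $e$ has a length $\ell_e\ge0$, a finite bound $\bar p_e\ge0$ and a unit cost $c_e\ge0$. We write $d_\ell$ for the distance with respect to the lengths $\ell$. For a site $s\in V\setminus S_c$ and a budget $B\ge0$, the *reverse selective obnoxious center location problem* (RSOCP) asks for

$$\rho(s,B)=\max\Big\{\min_{z\in S_c}d_{\ell+p}(s,z):\ 0\le p\le\bar p,\ \sum_{e\in E}c_ep_e\le B\Big\}.$$

In the integer model, $p$ must be integral. We say that $p$ *reaches* $\lambda$ if $d_{\ell+p}(s,z)\ge\lambda$ for all customers $z$. Arithmetic operations and comparisons on real numbers take unit time. We write $t^+=\max\{t,0\}$, and a prime denotes the **right** derivative.

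The largest value that can be reached is $\rho_{\max}(s)=\min_{z\in S_c}d_{\ell+\bar p}(s,z)$. Two traversals of $T$ compute it for all $s$. Put $M=1+\sum_e c_e$ and

$$F_s(\lambda)=\min_{0\le p\le\bar p}\Big\{\sum_{e\in E}c_ep_e+M\sum_{z\in S_c}\big(\lambda-d_{\ell+p}(s,z)\big)^+\Big\}.\tag{1}$$

**Lemma 1** *If $\lambda\le\rho_{\max}(s)$, then the minimizers in (1) are the cheapest modifications that reach $\lambda$. Hence*

$$\rho(s,B)=\min\big\{\rho_{\max}(s),\ \max\{\lambda:F_s(\lambda)\le B\}\big\}.\tag{2}$$

*Proof* Suppose that $p$ misses $\lambda$, and let $\varepsilon>0$ be the largest deficit of a customer. Replace every $p_e$ by $\min\{p_e+\varepsilon,\bar p_e\}$. Each path from $s$ to a customer either gains at least $\varepsilon$ or has all its edges at their bounds, so the new vector reaches $\lambda$. The cost has grown by less than $M\varepsilon$, and a penalty of at least $M\varepsilon$ has disappeared. Thus $p$ was not a minimizer. Both claims follow. □

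We normalize the tree as follows. Attach a new leaf to every vertex, and let this leaf take over the role of the vertex as a customer or site. Then split vertices until all degrees are at most three. All new edges have $\ell=\bar p=c=0$. The resulting tree $T'$ has $O(n)$ edges and the same functions $F_s$.

An *arc* is an edge of $T'$ with a direction. For an arc $a=(u,v)$, put $S_a(t)=Mt^+$ if $v$ is a customer leaf and $S_a=0$ if $v$ is another leaf. Otherwise $S_a$ is given by the first of the formulas

$$S_a(t)=\sum_{b=(v,w),\ w\ne u}\Phi_b(t),\qquad \Phi_a(\lambda)=\min_{0\le q\le\bar p_a}\{c_aq+S_a(\lambda-\ell_a-q)\}.\tag{3}$$

The second formula defines $\Phi_a$ for every arc. It is the least penalized cost on and beyond $a$ when the customers beyond $a$ are to be at distance $\lambda$ from $u$. We call $\lambda$ the *demand* at $u$. By induction, all $S_a$ and $\Phi_a$ are convex, nondecreasing and piecewise linear, and they vanish on $(-\infty,0]$. Moreover, $F_s=S_a$ for the arc $a$ that leaves the leaf of $s$.

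Define the *threshold*, the *augmentation* and the *transfer map* of $a$ by

$$\theta_a=\sup\{t:S_a'(t)\le c_a\},\qquad p_a(\lambda)=\min\{\bar p_a,(\lambda-\ell_a-\theta_a)^+\},\qquad \tau_a(\lambda)=\lambda-\ell_a-p_a(\lambda).$$

If $\theta_a=+\infty$, then $p_a=0$.

**Lemma 2** *We have $\Phi_a(\lambda)=c_ap_a(\lambda)+S_a(\tau_a(\lambda))$. If all thresholds are known, a minimizer in (1) is found in $O(n)$ time for any $s$ and $\lambda$.*

*Proof* Substitute $t=\lambda-\ell_a-q$ in (3). We must then minimize $S_a(t)-c_at$ over $[\lambda-\ell_a-\bar p_a,\lambda-\ell_a]$. This function is nonincreasing up to $\theta_a$ and nondecreasing afterwards. It is therefore minimized at the point of the interval nearest to $\theta_a$, which is $\tau_a(\lambda)$. For the second claim, start with demand $\lambda$ at $s$ and pass it outwards through the transfer maps. □

A threshold depends only on the arc, and not on the site or the budget. Each transfer map is continuous, has slopes 0 and 1 only, and has slope 1 near $\pm\infty$. Compositions of transfer maps have the same properties. A point where the slope of such a map changes is called a *corner*.

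Finally, we recall top trees. A *boundary vertex* of a subtree $K$ is a vertex of $K$ that is incident with an edge outside $K$. We write $|K|$ for the number of edges of $K$. Alstrup et al. (2005) construct, in $O(n\log n)$ time, a rooted binary tree of height $h=O(\log n)$ whose nodes are subtrees of $T'$, called *clusters*, with these properties:

- The leaves are the single edges, and the root is $T'$.
- Every cluster has at most two boundary vertices.
- Every other cluster than a single edge is the union of its two children, which share exactly one vertex.

We fix such a top tree. The sizes of its clusters add up to $O(n\log n)$.

## 3 Algorithms for the continuous RSOCP model

Computing a threshold and answering a query by (2) are two instances of one task: finding the point at which $S_a'$ or $S_a$ passes a given value. We first describe the data kept for each cluster and then the search that uses them. Section 3.4 shows that data and thresholds can be computed without circularity.

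### 3.1 Cluster tables

A *directed cluster* is a pair $X=(K,u)$, where $u$ is a boundary vertex of $K$, called the *entry*. A second boundary vertex, if there is one, is the *exit*. Direct $K$ away from $u$, give $u$ the demand $\lambda$, and pass it through the transfer maps. We define:

- $f_X(\lambda)$ as the cost of the resulting augmentations in $K$, plus the penalties at the customer leaves of $K$;
- $\tau_X(\lambda)$ as the demand that arrives at the exit;
- $\Phi_X$ as the sum of $\Phi_a$ over the arcs $a$ of $K$ that leave $u$.

If there is no exit, then $\Phi_X=f_X$. If the exit is $v$, then Lemma 2 gives

$$\Phi_X(\lambda)=f_X(\lambda)+\sum_{b\text{ leaves }v,\ b\notin K}\Phi_b(\tau_X(\lambda)).\tag{4}$$

The *table* of $X$ consists of a sorted list $L_X$ of at most $2|K|$ points, affine formulas for $f_X$ and $\tau_X$ on the intervals into which these points divide the line, and the values of $\Phi_X$ and $\Phi_X'$ at every corner of $\tau_X$.

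The values at the corners depend on parts of the tree far outside $K$. The next lemma shows that they can nevertheless be obtained without looking outside $K$.

**Lemma 3** *If $|K|\ge2$, the table of $X=(K,u)$ can be computed in $O(|K|)$ time from the tables of the children of $K$, directed away from $u$.*

*Proof* Let the children $K_1,K_2$ share the vertex $w$. The subscripts 1 and 2 refer to the directed children.

Suppose that $u=w$. Then $f_X=f_1+f_2$ and $\Phi_X=\Phi_1+\Phi_2$, and we merge the two lists. An exit of a child is a boundary vertex of $K$ different from $u$. So if $X$ has an exit, exactly one child has an exit, say the first. Then $\tau_X=\tau_1$ and $\Phi_X=\Phi_1+f_2$, which gives the values at the corners.

Now suppose that $u\ne w$ and $u\in K_1$. The first child has exit $w$, the second has entry $w$, and

$$f_X=f_1+f_2\circ\tau_1,\qquad \Phi_X=\Phi_1.$$

The preimage under $\tau_1$ of a point of $L_2$ is either one point or an interval whose ends are in $L_1$. Each point of $L_2$ thus adds at most one point to $L_1$. As $\tau_1$ is nondecreasing, one simultaneous scan yields $L_X$ and the formulas.

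If the exit of $X$ is $w$, then $\tau_X=\tau_1$ and the values at the corners are copied. If $X$ has an exit other than $w$, then $w$ is not a boundary vertex of $K$, and so

$$\tau_X=\tau_2\circ\tau_1,\qquad \Phi_X=f_1+\Phi_2\circ\tau_1.$$

Let $\lambda$ be a corner of $\tau_X$. If it is a corner of $\tau_1$, its values are in the first table. Otherwise $\tau_1$ has slope 1 around $\lambda$, and $t=\tau_1(\lambda)$ is a corner of $\tau_2$. Then $\Phi_X(\lambda)=f_1(\lambda)+\Phi_2(t)$ and $\Phi_X'(\lambda)=f_1'(\lambda)+\Phi_2'(t)$, and all these terms are in the two tables. □

The function $f_X$ need not be convex. The following local statement is enough for the search.

**Lemma 4** *The function $f_X$ is convex and nondecreasing on every open interval that contains no corner of $\tau_X$, and on the whole line if $X$ has no exit.*

*Proof* If there is no exit, or if $\tau_X$ is constant on the interval, then $f_X$ differs from $\Phi_X$ by a constant there.

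Otherwise $\tau_X$ has slope 1. Every transfer map on the path from the entry to the exit then has slope 1 on the corresponding interval, so the augmentations on this path are constant. Since $K$ has no third boundary vertex, everything beyond an arc of $K$ that branches off the path belongs to $K$. Hence $f_X$ is a constant plus a sum of translates of the functions $\Phi_b$ of these arcs. □

### 3.2 Catalogs

Every cluster except the root has a *principal direction*, whose entry is the vertex that it shares with its sibling. For a principally directed cluster $X$, let $m_X$ be the size of its parent.

Let $v$ be a boundary vertex of a cluster $K$. The maximal clusters that are edge-disjoint from $K$ are the siblings of $K$ and of its ancestors. Let $N(K,v)$ consist of those that contain an edge at $v$. There are at most two of them, their principal entry is $v$, and we take them in this direction. They are found in $O(h)$ time by climbing the top tree.

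If $X=(K,u)$ is principal and has exit $v$, we call the members of $N(K,v)$ its *successors*. For an arc $a=(u,v)$ with edge $e$, where $v$ is not a leaf, put $N(a)=N(\{e\},v)$. Then (3) and (4) become

$$S_a=\sum_{Y\in N(a)}\Phi_Y,\qquad \Phi_X=f_X+\sum_{Y\text{ successor of }X}\Phi_Y\circ\tau_X.\tag{5}$$

**Lemma 5** *Following successors from a principally directed cluster reaches at most $h$ clusters, none of them twice. Every link $X\to Y$ followed has $m_Y\ge m_X$, and the sum of $\log(m_Y/m_X)$ over these links is $O(\log n)$.*

*Proof* Let $K_1$ be the first cluster, $A_0$ its sibling, and $A_1\subset\dots\subset A_r=T'$ its proper ancestors. Let $K_i$ be the sibling of $A_{i-1}$, so that $m_{K_i}=|A_i|$.

The exit of $K_i$ is not in $A_{i-1}$, because the entry is the only vertex that the two share. Hence every successor of $K_i$ is some $K_j$ with $j>i$. Two successors of the same cluster lie in different branches at its exit, so no cluster is reached twice.

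The link $K_i\to K_j$ contributes $\sum_{l=i}^{j-1}\log(|A_{l+1}|/|A_l|)$. Fix $l$. If $i\le l<j$, then $K_j$ contains an edge outside $A_l$ that is incident with a vertex of $A_l$. There are at most four such edges, since $A_l$ has at most two boundary vertices and all degrees are at most three. So at most four links contribute the $l$-th term, and the total is at most $4\log|T'|$. □

Put $k=\max\{2,\lceil\log_2n\rceil\}$. The *catalog* of a principally directed cluster $X$ is a sorted array $C_X$. It contains the following points, each stored with the values of $\Phi_X$ and $\Phi_X'$:

- (a) all corners of $\tau_X$;
- (b) every $k$-th point of $L_X$;
- (c) for each successor $Y$ and every $g$-th point $t$ of $C_Y$, one solution of $\tau_X(\lambda)=t$, where $g=\max\{1,\lceil k|C_Y|/m_X\rceil\}$.

Each successor contributes at most $m_X/k$ points, and the points of types (a) and (b) belong to $L_X$. Therefore $|C_X|\le4m_X$, and at most $4m_X/k$ points are of types (b) and (c).

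The catalog divides the line into open intervals, called *gaps*. On a gap, $\tau_X$ is a constant or a translation. A *block* of a sorted list for an open interval is a possibly empty range of consecutive positions such that all earlier points lie to the left of the interval and all later points lie to its right. With each gap $J$ we store:

1. A block of $L_X$ for $J$ with fewer than $k$ points. It exists by (b).
2. The constant value of $\Phi_X-f_X$ on $J$, if $\tau_X$ is constant on $J$ or $X$ has no exit. In the first case $J$ is bounded, and the value is read off at an endpoint.
3. If $\tau_X$ is a translation on $J$, its shift and, for each successor $Y$, a block of $C_Y$ for $\tau_X(J)$ with at most $4k\,m_Y/m_X$ points.

To see that the blocks in item 3 exist, note that a point of $\tau_X(J)$ has a unique preimage, and this preimage lies in $J$. By (c), no sampled point of $C_Y$ lies in $\tau_X(J)$. We may thus take the at most $g-1\le4k\,m_Y/m_X$ points between the two neighboring samples, or between a sample and the end of the array.

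Given the table of $X$ and the catalogs of its successors, all these data are produced by merging in $O(m_X)$ time, except for the values at the points of types (b) and (c). For those we use (5) and the next lemma.

**Lemma 6** *Suppose that tables and catalogs are available for a principally directed cluster $X$ and for all clusters reachable from it. Then $\Phi_X(\lambda)$ and $\Phi_X'(\lambda)$ can be computed in $O(\log n\log k)$ time for any $\lambda$.*

*Proof* Locate $\lambda$ in $C_X$ by binary search. If it is a catalog point, return the stored values. Otherwise obtain $f_X(\lambda)$ and $f_X'(\lambda)$ by binary search in the block of item 1. Then use the constant of item 2, or continue in the successors at $\tau_X(\lambda)$, searching only the blocks of item 3.

The first search takes $O(\log n)$ time. Each cluster adds $O(\log k)$, and each link $X\to Y$ adds $O(\log k+\log(m_Y/m_X))$. Lemma 5 gives the bound. □

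### 3.3 The search procedure

Let $a$ be an arc whose head is not a leaf, let $\Psi$ be $S_a$ or $S_a'$, and let $\beta\ge0$. We wish to compute

$$\lambda^*=\sup\{\lambda:\Psi(\lambda)\le\beta\}.$$

The *reading* of a function $\varphi$ is $\varphi$ itself if $\Psi=S_a$, and $\varphi'$ if $\Psi=S_a'$. In both cases, the reading of a convex nondecreasing function is nondecreasing.

The procedure maintains a nonempty open interval $I=(\lambda_{\rm lo},\lambda_{\rm hi})$, an affine function $R$, and a collection of *terms* of two kinds:

- A *full term* $(X,\sigma)$ is the function $\Phi_X(\lambda-\sigma)$. Its list is $C_X+\sigma$.
- A *local term* $(X,\sigma)$ is the function $f_X(\lambda-\sigma)$. Its list is $L_X+\sigma$.

Each term has a current *range* of positions in its list. The middle point of a nonempty range is the *probe* of the term. The reading of a term at its own probe is available in constant time. The invariants are:

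- (I1) $\lambda_{\rm lo}\le\lambda^*\le\lambda_{\rm hi}$.
- (I2) On $I$, the function $S_a$ is the sum of $R$ and all terms, and each of these summands is convex and nondecreasing.
- (I3) The range of each term is a block for $I$.

**Procedure SEARCH** (computes $\lambda^*$)

1. Set $I=\mathbb R$ and $R=0$. For each $X\in N(a)$, create the full term $(X,0)$, with its whole list as range.
2. While some term $(X,\sigma)$ has an empty range, replace it as follows.
   - A local term is affine on $I$. Add it to $R$.
   - For a full term, $I-\sigma$ lies in one gap $J$. Replace the term by the local term $(X,\sigma)$. If $\tau_X(t)=t-\sigma'$ on $J$, also create the full term $(Y,\sigma+\sigma')$ for each successor $Y$. Otherwise add the constant stored with $J$ to $R$. The new ranges are the blocks stored with $J$.
3. If no term is left, return the supremum of the points of $I$ at which the reading of $R$ is at most $\beta$. Return $\lambda_{\rm lo}$ if there is no such point.
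4. Let $\mu^-$ and $\mu^+$ be the smallest and the largest probe. Perform the first applicable action below, and go to Step 2.
   - If $\mu^-\le\lambda_{\rm lo}$, take a term with probe $\mu^-$ and remove the probe and all earlier points from its range.
   - If $\mu^+\ge\lambda_{\rm hi}$, take a term with probe $\mu^+$ and remove the probe and all later points from its range.
   - Let $W$ be the reading of $R$ at $\mu^-$ plus the readings of all terms at their own probes. If $W\le\beta$, set $\lambda_{\rm lo}=\mu^-$. Otherwise set $\lambda_{\rm hi}=\mu^+$.

**Lemma 7** *Given the tables and catalogs of the members of $N(a)$ and of all clusters reachable from them, Procedure SEARCH returns $\lambda^*$ in $O(\log n\,\log k\,\log\log n)$ time.*

*Proof* The invariants hold after Step 1 by (5). Step 2 preserves them by (5), Lemma 4 and the definition of the stored blocks. The first two actions of Step 4 clearly preserve them.

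In the third action, all probes lie in $I$. By (I2), all readings are nondecreasing on $I$, and hence

$$\Psi(\mu^-)\le W\le\Psi(\mu^+).$$

Thus $W\le\beta$ implies $\lambda^*\ge\mu^-$, and $W>\beta$ implies $\lambda^*\le\mu^+$. The new interval is nonempty and is contained in the old one, so the invariants persist. When no term is left, $S_a=R$ on $I$. Step 3 is then correct by (I1) and the monotonicity of $\Psi$.

After the third action, a probe coincides with an endpoint of $I$, so the next pass through Step 4 halves a range. A range of initial size $r$ is halved $O(\log(r+2))$ times. The at most two ranges of Step 1 have size $O(n)$. Every other range has size less than $k$, or belongs to a link $X\to Y$ and has size at most $4k\,m_Y/m_X$. By Lemma 5, there are $O(\log n)$ terms and $O(\log n\log k)$ passes altogether.

We keep the probes in a balanced search tree, and we update the sum of the readings whenever a probe changes. Each pass and each replacement then takes $O(\log\log n)$ time. □

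### 3.4 The complete algorithm

It remains to order the computations. The table of a single arc $a$ is immediate if the head of $a$ is a leaf. Otherwise, one call of SEARCH with $\Psi=S_a'$ and $\beta=c_a$ gives $\theta_a$. The values at the at most two corners of $\tau_a$ then follow from Lemma 2, (5) and Lemma 6. This uses only the data of clusters beyond $a$. Arcs that leave a leaf have bound zero and need no threshold.

Let the *extent* of a directed cluster be the number of edges in it or beyond its exit. Every cluster consulted beyond an arc or an exit has a strictly smaller extent. A directed child has at most the extent of its parent, and it has fewer edges. The following order therefore provides all data before they are needed.

**Algorithm 1** (solves the continuous RSOCP model for all sites and budgets)

*Preprocessing*

*Step 1* Compute all values $\rho_{\max}(s)$, the tree $T'$, its top tree and all sets $N(K,v)$.

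*Step 2* Process the directed clusters by increasing extent, and by increasing size among those of equal extent. For each of them, compute the table, as described above for a single arc and by Lemma 3 otherwise. If the direction is principal, then compute the catalog.

*Query $(s,B)$*

*Step 3* Let $a$ be the arc that leaves the leaf of $s$. Run SEARCH with $\Psi=S_a$ and $\beta=B$, and return $\rho(s,B)=\min\{\rho_{\max}(s),\lambda^*\}$.

*Step 4* If a modification is required, apply Lemma 2 with $\lambda=\rho(s,B)$.

The query is correct by Lemmas 1, 2 and 7. For the running time, note that the sums of all $|K|$ and of all $m_X$ are $O(n\log n)$. Step 1, the sorting and all merges thus take $O(n\log n)$ time and space.

The catalogs require $O(n\log n/k)=O(n)$ evaluations by Lemma 6, and the single arcs require $O(n)$ more. Each evaluation takes $O(\log n\log\log n)$ time. The $O(n)$ calls of SEARCH for the thresholds dominate. We have proved our main result.

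**Theorem 1** *A tree with $n$ edges and a given set of unweighted customers can be preprocessed deterministically in $O(n\log n\,(\log\log n)^2)$ time and $O(n\log n)$ space so that the following holds. For any site $s\in V\setminus S_c$ and any budget $B\ge0$, the optimal value of the continuous RSOCP model with arbitrary linear costs is found in $O(\log n\,(\log\log n)^2)$ time. A cheapest optimal modification is found in $O(n)$ further time.*

**Corollary 1** *Given a budget $B_s$ for each site $s$, all values $\rho(s,B_s)$ can be computed in $O(n\log n\,(\log\log n)^2)$ time. The same time suffices to choose a best site together with an optimal continuous modification.*

*Example* Consider a star with center $o$ and three customers at distances $1.2$, $2.5$ and $4$. Their edges have unit cost and bound 10. A fourth leaf $s$ is joined to $o$ by an edge of length 1, cost $1.5$ and bound 2. For $t\le11.2$,

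$$F_o(t)=S_{(s,o)}(t)=(t-1.2)^++(t-2.5)^++(t-4)^+,$$

so $\theta_{(s,o)}=2.5$. With $B=7$, we get $\rho(o,7)=4.9$. For the site $s$, the edge $so$ is lengthened by 2 at cost 3. The remaining budget pays for the demand $3.85$ at $o$, so $\rho(s,7)=6.85$.

### 3.5 A lower bound

Corollary 1 leaves little room for improvement.

**Theorem 2** *In the algebraic computation tree model, computing the continuous optimal value $\rho(s,B)$ for all sites $s$ takes $\Omega(n\log n)$ time, even on stars and with a common budget.*

*Proof* Take numbers $x_1,\dots,x_N\in[1,2]$, and let $x_{(1)}\le\dots\le x_{(N)}$ be their sorted order. Form a star with $N$ customer leaves, whose edges have lengths $x_i$ and unit cost. Add further leaves $s_0,\dots,s_{N-1}$, where the edge of $s_j$ has length 1 and cost $j+\frac12$. Let all bounds be $4N$, and let $B=2N$.

For the site $s_j$, let $q$ be the augmentation of its edge and $t$ the new distance from the center to the nearest customer. The objective value is $1+q+t$, and the budget constraint gives

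$$(j+\tfrac12)(q+t)\le B+(j+\tfrac12)\,t-\sum_i(t-x_i)^+.$$

The right side is largest at $t=x_{(j+1)}$. For this $t$, the customer edges are augmented by at most 1 each and cost at most $N$ in total. Spending the rest of the budget on the edge of $s_j$ gives $q\in[0,4N]$ and attains equality. Hence

$$(j+\tfrac12)\big(\rho(s_j,B)-1\big)=B+x_{(1)}+\dots+x_{(j)}+\tfrac12x_{(j+1)}.$$

These equations yield the sorted sequence in $O(N)$ further steps, and so they decide whether the $x_i$ are distinct. The points of $[1,2]^N$ with distinct coordinates form a set with $N!$ connected components. By the theorem of Ben-Or (1983), deciding membership in this set takes $\Omega(\log N!-N)=\Omega(N\log N)$ steps. □

## 4 An algorithm for the integer RSOCP model

We now require $p$ to be integral and allow the floor function as a unit-cost operation. The lengths remain arbitrary real numbers. The bounds are rounded down once, before the preprocessing.

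Fix $s$ and $B$, and root the original tree $T$ at $s$. Let $\lambda_c=\rho(s,B)$ be the continuous optimal value, and let $p^*$ be a cheapest modification that reaches it. We describe a modification by the sums $P_v$ of its entries along the paths from $s$ to the vertices $v$. For requirements $r=(r_z)_{z\in S_c}$, consider the linear program

$$\mathrm{LP}(r):\quad \min\sum_{e=(u,v)}c_e(P_v-P_u)\quad\text{s.t.}\quad P_s=0,\quad 0\le P_v-P_u\le\bar p_e,\quad P_z\ge r_z,$$

where $u$ is the parent of $v$. Its constraint matrix is totally unimodular. Write $d_z=d_\ell(s,z)$. The vector $P^*$ of $p^*$ is optimal for the requirements $r^*_z=\lambda_c-d_z$.

Each customer gives one *candidate* value

$$\gamma_z=d_z+\lfloor r_z^*\rfloor\in(\lambda_c-1,\lambda_c].$$

An integer modification reaches $\lambda\in(\lambda_c-1,\lambda_c]$ exactly when it meets the requirements

$$r_z(\lambda)=\lceil\lambda-d_z\rceil=\begin{cases}\lfloor r_z^*\rfloor&\text{if }\lambda\le\gamma_z,\\ \lfloor r_z^*\rfloor+1&\text{otherwise.}\end{cases}\tag{21}$$

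These requirements are feasible, since the integer vector $\bar p$ reaches $\lambda$. Call $\lambda$ *affordable* if the optimal value of $\mathrm{LP}(r(\lambda))$ is at most $B$. By total unimodularity, this holds exactly when an integer modification within the budget reaches $\lambda$.

The next lemma is a proximity statement of the kind familiar from discrete convex analysis (Murota 2003).

**Lemma 8** *The optimal value of the integer model is the largest affordable candidate. For every candidate $\lambda$, the program $\mathrm{LP}(r(\lambda))$ has an integer optimal solution with*

$$P_v\in D_v:=\{\lfloor P_v^*\rfloor-1,\dots,\lfloor P_v^*\rfloor+2\}\quad\text{for all }v.$$

*Proof* For the smallest candidate $\lambda$ we have $r(\lambda)\le r^*$, so $P^*$ shows that $\lambda$ is affordable. The integer optimal value therefore lies in $(\lambda_c-1,\lambda_c]$. It has the form $d_z$ plus an integer, so it is a candidate. This proves the first claim.

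Now let $r=r(\lambda)$ for any candidate $\lambda$, so that $|r_z-r_z^*|\le1$. Let $P$ be optimal for $\mathrm{LP}(r)$. The edge constraints are preserved by adding a constant and by the componentwise minimum $\wedge$ and maximum $\vee$.

The vector $Q=P\wedge(P^*+1)$ is feasible for $r$, and $(P-1)\vee P^*$ is feasible for $r^*$. Their sum is $P+P^*$. As the objective is linear, both are optimal. In the same way, $Q\vee(P^*-1)$ is feasible for $r$, the vector $(Q+1)\wedge P^*$ is feasible for $r^*$, and their sum is $Q+P^*$.

Hence $\mathrm{LP}(r)$ has an optimal solution between $P^*-1$ and $P^*+1$. Adding the integer bounds $\min D_v\le P_v\le\max D_v$ therefore keeps the optimal value. It also keeps total unimodularity, which proves the second claim. □

A candidate can thus be tested by dynamic programming with four states per vertex. Each vertex carries a cost vector on $D_v$, with infinite entries for the states that violate $P_s=0$ or a requirement. Each edge carries a $4\times4$ cost matrix. A test takes time linear in the size of the tree. To avoid a logarithmic factor, we shrink the tree between tests, as in the prune-and-search method of Megiddo (1983).

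**Algorithm 2** (solves the integer RSOCP model for a given site and budget)

*Step 1* Obtain $\lambda_c$ and $P^*$ from Algorithm 1. Form the candidates, vectors and matrices, leaving the requirements out for now. Declare all customers undecided.

*Step 2* Test the median $\gamma$ of the candidates of the undecided customers, imposing $r_z(\gamma)$ temporarily on these customers.

*Step 3* If $\gamma$ is affordable, record it, and declare the undecided customers with $\gamma_z\le\gamma$ decided with requirement $\lfloor r_z^*\rfloor+1$. Otherwise declare those with $\gamma_z\ge\gamma$ decided with requirement $\lfloor r_z^*\rfloor$. Enter these requirements in their vectors.

*Step 4* If undecided customers remain, repeatedly eliminate any other vertex of degree at most two by minimizing over its four states, and go to Step 2. A leaf is absorbed into the vector of its neighbor. A vertex of degree two is replaced by one edge with a new matrix.

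*Step 5* Solve the dynamic program on the original tree for the largest recorded candidate, and return its solution.

By (21), the requirements fixed in Step 3 are valid for all later tests. The eliminations do not change the value of any test. Since affordability is monotone, the algorithm is a binary search for the largest affordable candidate, and it is correct by Lemma 8.

Each round decides at least half of the undecided customers. After Step 4, every vertex of degree at most two is an undecided customer. The tree therefore has at most twice as many vertices as there are undecided customers. With linear-time median selection (Blum et al. 1973), the work of the rounds forms a geometric series.

**Theorem 3** *Consider the integer RSOCP model on a tree with real lengths and arbitrary linear costs, with the bounds rounded down. From a cheapest optimal solution of the continuous model, an optimal integer solution can be computed in $O(n)$ time. Hence, after the preprocessing of Theorem 1, every site and budget is solved in $O(n)$ time. If all lengths are integers, the optimal value is $\lfloor\rho(s,B)\rfloor$ and is found in $O(\log n\,(\log\log n)^2)$ time.*

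The last statement holds because all candidates then equal $\lfloor\lambda_c\rfloor$.

*Example (continued)* For the site $s$ and $B=7$ we have $\lambda_c=6.85$, and the candidates are $6.2$, $6.5$ and $6$. The largest has the requirements $(5,3,2)$. They are met at cost 7 by lengthening $so$ by 2 and the first two customer edges by 3 and 1. The integer optimal value is therefore $6.5$.

## 5 Concluding remarks

The sampling rate $k$ trades preprocessing time for query time. With $k=2$, the same analysis gives $O(n\log^2n)$ preprocessing time and $O(\log n\log\log n)$ query time. Theorem 1 also covers convex, nondecreasing, piecewise linear costs: replace each edge by a path with one edge per linear piece, and let $n$ count the pieces.

We leave three questions open. Can the factor $(\log\log n)^2$ between Corollary 1 and Theorem 2 be removed? Can integer optimal values be reported in polylogarithmic time when the lengths are not integers? Do similar bounds hold for weighted customers, or on cactus graphs?

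## References

- Alizadeh B, Etemad R (2016) Linear time optimal approaches for reverse obnoxious center location problems on networks. *Optimization* 65:2025–2036
- Alstrup S, Holm J, de Lichtenberg K, Thorup M (2005) Maintaining information in fully dynamic trees with top trees. *ACM Trans Algorithms* 1:243–264
- Ben-Or M (1983) Lower bounds for algebraic computation trees. In: *Proceedings of the 15th ACM Symposium on Theory of Computing*, pp 80–86
- Berman O, Ingco DI, Odoni AR (1994) Improving the location of minimax facilities through network modification. *Networks* 24:31–41
- Blum M, Floyd RW, Pratt V, Rivest RL, Tarjan RE (1973) Time bounds for selection. *J Comput Syst Sci* 7:448–461
- Booth H, Tarjan RE (1993) Finding the minimum-cost maximum flow in a series-parallel network. *J Algorithms* 15:416–446
- Chazelle B, Guibas LJ (1986) Fractional cascading: I. A data structuring technique. *Algorithmica* 1:133–162
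- Etemad R, Alizadeh B (2018) Reverse selective obnoxious center location problems on tree graphs. *Math Methods Oper Res* 87:431–450
- Frederickson GN, Johnson DB (1982) The complexity of selection and ranking in X+Y and matrices with sorted columns. *J Comput Syst Sci* 24:197–208
- Fulkerson DR, Harding GC (1977) Maximizing the minimum source-sink path subject to a budget constraint. *Math Program* 13:116–118
- Kolmogorov V, Pock T, Rolínek M (2016) Total variation on a tree. *SIAM J Imaging Sci* 9:605–636
- Megiddo N (1983) Linear-time algorithms for linear programming in R³ and related problems. *SIAM J Comput* 12:759–776
- Murota K (2003) *Discrete convex analysis*. SIAM, Philadelphia
- van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629
- Zhang JZ, Liu ZH, Ma ZF (2000) Some reverse location problems. *Eur J Oper Res* 124:77–88
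- Zhang Q, Guan X, Pardalos PM (2021) Maximum shortest path interdiction problem by upgrading edges on trees under weighted l₁ norm. *J Glob Optim* 79:959–987
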